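\documentclass[prl,aps,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,bm}

\begin{document}

\title{When order-independent big data algorithms need quantum RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum support vector machine and many of its successors assume a quantum RAM that returns data entries and amplitude-encoded vectors in superposition. We determine when this device can be removed, for tasks that do not depend on the order of the examples, features or other indices, treating state preparation as a black box. If the preparation oracles have no cyclic dependency, as for the support vector machine, every algorithm can be compiled into an ordinary quantum circuit with polynomial overhead in time. The compiler uses only classical entry queries and length-squared samples. It assumes nothing about rank or conditioning, and it covers sampling tasks. We find the optimal exponent of its query cost for every acyclic data model; for tensors it grows exponentially with the order. If the oracles have a cycle, some order-independent task needs exponentially many classical queries.
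\end{abstract}

\maketitle

The quantum support vector machine (SVM) of Rebentrost, Mohseni and Lloyd \cite{RML} handles $M$ training examples with $N$ features in time logarithmic in $MN$, provided the kernel matrix has few important components. It reaches the data through oracles that prepare training vectors as quantum states. These oracles, like those of many later algorithms \cite{KP}, are to be supplied by a quantum RAM (QRAM) \cite{GLM}, whose feasibility is much debated \cite{JR}. Ref.~\cite{RML} contrasts this coherent use of the whole training set with methods that sample a few examples. How much does a quantum computer lose if it has no QRAM and receives only a classical sample?

Earlier work answers this for particular algorithms. Dequantization \cite{Tang,Chia,BT} simulates low-rank linear algebra, including the SVM \cite{Ding}, and a quartic gap remains \cite{Quartic}. Coresets remove QRAM from certain optimization problems \cite{Harrow}. Oracle sketching \cite{Zhao} removes it with very few qubits, but its run time grows with the size of the data. Preparation oracles can be replaced by copies of the state \cite{TWZ}, which must still be prepared. A separate line of work shows that permutation symmetry limits query speedups \cite{AAs,Chailloux,BenDavid}, recently with optimal exponents \cite{Huang,Amidi}. Those theorems concern decision problems and entry queries, and they count queries only. They do not cover state preparation, one call to which can cost $\sqrt N$ entry queries.

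In this paper, we answer the question for all algorithms whose task is independent of the order in which the data are listed. This includes SVMs with linear, polynomial or Gaussian kernels, regression, clustering and recommendation. Whether QRAM can always be removed at polynomial cost in \emph{time} depends only on a small graph that records which oracle feeds which. It can be removed exactly when this graph is acyclic, and the graph of Ref.~\cite{RML} is acyclic. With those oracles, any superpolynomial speedup for such a task, over classical algorithms with sampling access, is therefore also available without QRAM.

The proof builds on Huang, Li, Ye and Zheng \cite{Huang}, who restrict a compressed permutation oracle \cite{Zhandry,Carolan,CM} to a uniform sample. We extend their embedding to data-dependent state preparation and iterate it along the graph. The weights are those of Horvitz and Thompson \cite{HT}, and drawing features from sampled examples goes back to Ref.~\cite{FKV}.

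\emph{Data models.---}
A data model has disjoint index sets $U_1,\dots,U_d$, called \emph{sorts}, of known sizes $n_i\le 2^b$. It has finitely many tables and sources. A \emph{table} assigns a $b$-bit word to each tuple $\bm u$ of indices of prescribed sorts. A \emph{source} assigns to each such tuple a unit vector $\sigma(\bm u)\in\mathbb C^{U_i}$, where $i$ is its output sort. The tuple may be empty. Every sort has a table of labels, one word per index. Every source has a table of its amplitudes, encoded so that they can be evaluated efficiently to any precision. The list of sorts, tables and sources is fixed, and constants may depend on it. Their contents are the input.

For the SVM, the sorts are the examples and the features. The tables hold the entries, norms and class labels. The sources give the training states $|\vec x_j\rangle$, the query state $|\vec x\rangle$, and the state with amplitudes proportional to the norms $|\vec x_j|$.

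A \emph{call} is a coherent access, possibly controlled. A table call adds the word bitwise to a register. A source call applies, controlled on $\bm u$, the reflection
\begin{equation}\label{eq:R}
R[v]=I-\big(|\bot\rangle-|v\rangle\big)\big(\langle\bot|-\langle v|\big),\qquad v=\sigma(\bm u).
\end{equation}
It exchanges $|v\rangle$ with an extra blank state $|\bot\rangle$. Any algorithm that works with every unitary preparing $|v\rangle$ from $|\bot\rangle$, and its inverse, works with this one. Calls with a blank argument do nothing. A \emph{classical query} reads one table entry, or draws $u$ with probability $|\sigma(\bm u)_u|^2$. For matrices this is the usual sample-and-query access \cite{Tang,Chia}.

The \emph{dependency graph} has an edge $j\to i$ if some source has an argument of sort $j$ and output sort $i$. Loops count as cycles. If the graph is acyclic, number the sorts so that edges go upward and define
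\begin{equation}\label{eq:w}
w_i=1+\max_{\sigma\to i}\sum_{j\in\arg\sigma}w_j,\qquad
W=\max_{\tau}\sum_{j\in\arg\tau}w_j .
\end{equation}
The first maximum is over sources with output sort $i$, and is zero if there are none. The second is over all tables, including those of amplitudes. Arguments count with multiplicity.

A task is \emph{order-independent} if permuting the indices within each sort preserves its promise and carries acceptable outputs to acceptable outputs. The \emph{shuffled run} of an algorithm renames each sort by an independent uniformly random permutation, runs the algorithm, and translates back any indices in its output. We count each such index as a call. On an order-independent task, the shuffled run inherits the algorithm's worst-case guarantee.

\textbf{Theorem 1.} \emph{Fix an acyclic model. Let $\mathcal A$ be a circuit with $G$ gates and $T\ge1$ calls, and let $0<\epsilon<1$. There is a classical randomized procedure that makes}
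\begin{equation*}
O\big((T/\epsilon)^{2W}\big)
\end{equation*}
\emph{classical queries, involving $O((T/\epsilon)^{2w_i})$ indices of sort $i$. In time ${\rm poly}(G,T,b,1/\epsilon)$ it outputs a quantum circuit with no calls and $G+{\rm poly}(T,b,1/\epsilon)$ gates. On every input, the output distribution of this circuit, averaged over the procedure, is within total variation distance $\epsilon$ of that of the shuffled run of $\mathcal A$.}

\textbf{Theorem 2.} \emph{(a) In every acyclic model, for every $\eta>0$ and arbitrarily large $T$, some order-independent decision problem is solved with $T$ calls but needs $\Omega_\eta(T^{2W-\eta})$ classical queries.}

\emph{(b) In every cyclic model, for arbitrarily large $T$, some order-independent decision problem with $b=O(T)$ is solved with $T$ calls and ${\rm poly}(T)$ gates but needs $2^{\Omega(T)}$ classical queries.}

\emph{Both bounds are for bounded error and allow unlimited computation between queries.}

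For the SVM oracles the weights are $1$ and $2$. At constant error, the circuit is built from $O(T^2)$ examples restricted to $O(T^4)$ features, whatever the size of the data. For a tensor of order $d$, encoded by a state for each index conditioned on all earlier ones, $w_i=2^{i-1}$. The optimal exponent is then $2^{d+1}-2$, against $2d$ with entry queries alone \cite{Huang}.

\emph{Blind circuits.---}
We first put the algorithm in a form where it can acquire an index only by preparing a state. A \emph{blind circuit} has ordinary qubits and index registers. Each index register holds $\bot$ or an index of a fixed sort, and starts blank. An index is \emph{live} in a basis state if some index register holds it. Two kinds of gate are allowed.

A \emph{passive gate} preserves the set of live indices. It depends on the input only through table entries whose arguments are all live. Table calls, swaps, equality tests and gates on ordinary qubits are passive.

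A \emph{fetch} acts on one index register, controlled by the contents $c$ of all other registers. It applies $I$ or $R[v]$. Here $v$ is either $\sigma(\bm u)$ for a tuple found in $c$, or the uniform superposition over $U_i\setminus Z$, where $Z$ is a set of at most $n_i/2$ indices found in $c$.

A general algorithm is not blind, since it may, for example, Fourier transform an index. In the shuffled run, however, it handles only the \emph{names} $y=\pi(u)$, which we store in ordinary qubits. Define two permutation calls on a name register and an index register. Controlled on a name $y$, the call $P^{\rightarrow}$ exchanges $\bot$ and $\pi^{-1}(y)$ in the index register. Controlled on an index $u$, the call $P^{\leftarrow}$ exchanges $\bot$ and $\pi(u)$ in the name register. Both do nothing on a blank control. Then
\begin{equation}\label{eq:move}
P^{\leftarrow}P^{\rightarrow}|y\rangle|\bot\rangle=|\bot\rangle|\pi^{-1}(y)\rangle .
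\end{equation}
To call the shuffled data, apply Eq.~(\ref{eq:move}) to each name register involved, call the original data, and undo Eq.~(\ref{eq:move}). Output indices are translated in the same way. This takes $O(T)$ permutation calls.

Now replace $\pi$ by the compressed oracle of Ref.~\cite{Carolan}. A new register holds a partial matching $D$ between names and indices, initially empty. For a name $y$, let $C_y$ exchange each $|D\rangle$ in which $y$ is unmatched with the uniform superposition of its extensions $|D+(y,u)\rangle$. It fixes the orthogonal complement of these vectors. Let $L_y$ exchange $\bot$ and the partner of $y$ in the index register, doing nothing if $y$ is unmatched. Replace $P^{\rightarrow}$ by $C_yL_yC_y$, controlled on $y$. Replace $P^{\leftarrow}$ by $C_uL_uC_u$, defined with names and indices interchanged.

\textbf{Lemma 1.} \emph{If a circuit makes $Q$ calls to a uniformly random permutation of $n\ge16Q^2$ points, these replacements change its output distribution by $O(Q/\sqrt n)$ in total variation.}

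An estimate of this strength is due to Carolan and Majenz \cite{CM}. Appendices A and B prove it in the two-directional form needed here.

The resulting circuit is blind. Store $D$ as a list sorted by name, with its indices in index registers. Each permutation call adds at most one pair. The gates $L_y$, $L_u$ and $C_u$ are passive, because the index they handle stays live in another register. For $C_y$, reversibly move the partner of $y$, or $\bot$ if there is none, out of the list into a blank register. Apply a fetch there, with $Z$ the indices remaining in the list, and undo the move.

\emph{Restriction to a sample.---}
Fix a sort $i$. Let $S\subseteq U_i$ contain each $u$ independently with probability $p_u>0$, and let $\xi_u$ be the indicator of $u\in S$. For a fetch with control $c$, put $\theta_u=1$ if $u$ is live in $c$, and $\theta_u=\xi_u/p_u$ otherwise. Replace $R[v]$ by
\begin{equation}\label{eq:Rhat}
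\hat R=I-\frac{2|\hat\omega\rangle\langle\hat\omega|}{\langle\hat\omega|\hat\omega\rangle},\qquad
|\hat\omega\rangle=|\bot\rangle-\sum_u\sqrt{\theta_u}\,v_u|u\rangle .
\end{equation}
This is unitary for every $S$. It cannot make an index outside $S$ live.

\textbf{Lemma 2.} \emph{Let a circuit start with blank index registers and have $Q$ fetches into sort $i$. Let its other gates preserve the set of live indices of that sort. Suppose that}
\begin{equation}\label{eq:cond}
|v_u|^2(1-p_u)/p_u\le 1/s
\end{equation}
\emph{for every $u$ and every vector $v$ fetched from a reachable basis state. Then replacing these fetches by Eq.~(\ref{eq:Rhat}) changes the output distribution, averaged over $S$, by at most $4Q/\sqrt s$.}

\emph{Proof.} Give vectors that depend on $S$ the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. For a basis state $z$, let $\Lambda(z)$ be its live indices of sort $i$, and define
\begin{equation}
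J|z\rangle=\prod_{u\in\Lambda(z)}\frac{\xi_u}{\sqrt{p_u}}\;|z\rangle .
\end{equation}
Since $\mathbb E\,\xi_u/p_u=1$, the map $J$ is an isometry and preserves the average probability of every measurement outcome. It fixes the initial state and commutes with all gates other than the $Q$ fetches.

Consider a fetch. Different controls $c$ give orthogonal blocks. In one block, the factor of $J$ coming from $\Lambda(c)$ has mean square one and is independent of the $\theta_u$, so we may omit it. On a vector $f$ of the target register, $J$ then multiplies $f_u$ by $\sqrt{\theta_u}$ and fixes $f_\bot$. In particular $J\omega=\hat\omega$, where $|\omega\rangle=|\bot\rangle-|v\rangle$.

Put $\alpha=\langle\omega|f\rangle$, $\hat\alpha=\langle\hat\omega|Jf\rangle$ and $\nu=\|\hat\omega\|^2\ge1$. For each $S$,
\begin{equation}
\hat RJf-JR[v]f=(\alpha-2\hat\alpha/\nu)\,\hat\omega ,
\end{equation}
and this vector has length at most $|\nu-2|\,|\alpha|+2|\hat\alpha-\alpha|$. The $\theta_u$ are independent with mean one, so Eq.~(\ref{eq:cond}) gives
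\begin{align}
\mathbb E(\nu-2)^2&=\sum_u|v_u|^4\,{\rm Var}\,\theta_u\le 1/s,\\
\mathbb E|\hat\alpha-\alpha|^2&=\sum_u|v_u|^2|f_u|^2\,{\rm Var}\,\theta_u\le\|f\|^2/s .
\end{align}
As $|\alpha|\le\sqrt2\|f\|$, each fetch contributes an error of at most $4/\sqrt s$. All gates are unitary, so the errors add. The distance between the final unit vectors bounds the total variation distance. $\square$

\emph{The compiler.---}
We now prove Theorem 1. Let $s=\lceil CT^2/\epsilon^2\rceil$ with $C$ a large constant. If $n_i\le s$, set $S_i=U_i$, draw the permutation of that sort classically, and regard all its indices as permanently live. For the other sorts, apply Lemma 1 one sort at a time. This gives a blind circuit with $O(T)$ fetches, at a cost $O(T/\sqrt s)$ in error.

Process these remaining sorts in increasing order. Suppose $S_1,\dots,S_{i-1}$ have been fixed and only their members can be live. By acyclicity, every source fetch into sort $i$ now has all its arguments in these sets. Put
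\begin{equation}\label{eq:q}
q_u=\frac1{n_i}+\sum_{\sigma\to i}\ \sum_{\bm u}|\sigma(\bm u)_u|^2 ,
\end{equation}
where $\bm u$ runs over the tuples from the earlier sets.

From each distribution in Eq.~(\ref{eq:q}), including the uniform one, draw a Poisson number of samples with mean $2s$. Let $S_i$ be the set of indices drawn. Each $u$ is included independently, with $p_u=1-e^{-2sq_u}$. Hence $(1-p_u)/p_u\le1/(2sq_u)$. Every vector that can be fetched has $|v_u|^2\le2q_u$, so Eq.~(\ref{eq:cond}) holds. Apply Lemma 2, conditionally on the earlier sets. The new reflections preserve the live indices of the other sorts, so the induction continues. The total error is $O(T/\sqrt s)$.

The number of draws for a sort is Poisson with mean at least $2s$. The procedure gives up if this number exceeds twice its mean, which has probability at most $1/(2s)$ by Chebyshev's inequality. Otherwise
\begin{equation}
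|S_i|\le4s\Big(1+\sum_{\sigma\to i}\ \prod_{j\in\arg\sigma}|S_j|\Big)=O(s^{w_i}).
\end{equation}
Read every table on all tuples of sampled indices. The draws and reads total $O(s^W)$ queries. They determine $p_u$ for each sampled $u$, and the action of every gate on every state that can occur.

It remains to count gates. The $G$ gates of $\mathcal A$ are kept. A table call becomes a lookup among $O(s^W)$ words written into the circuit. The list operations, and the reflections $C_u$ over unused names, take ${\rm poly}(T,b,\log\epsilon^{-1})$ gates.

The vector $\hat\omega$ has at most $|S_i|+1$ nonzero coordinates, computable in polynomial time from $c$ and the stored words. After normalization it can be prepared by $|S_i|$ two-level rotations with reversibly computed angles. Conjugating a sign flip by this preparation gives $\hat R$. Source calls into a sort with $n_i\le s$ are implemented in the same way. Rounding each gate and each Poisson law to inverse polynomial accuracy adds at most $\epsilon/2$ to the error. For large $C$ the total is at most $\epsilon$. $\square$

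\emph{Classical simulation.---}
Because the compiler is efficient, it settles whether all such algorithms can be dequantized in time, up to a standard question that involves no data.

\textbf{Corollary 1.} \emph{Fix an acyclic model. Consider the order-independent decision problems solved by uniform quantum circuits of size ${\rm poly}(b)$ with calls. They can all be solved by classical randomized algorithms in time ${\rm poly}(b)$, with classical queries, if and only if ${\rm PromiseBQP}={\rm PromiseBPP}$.}

\emph{Proof.} Reduce the quantum error to $0.01$ and compile with $\epsilon=0.01$. By Markov's inequality, with probability at least $0.9$ the compiled circuit errs with probability at most $0.2$. If the two classes are equal, its likely answer can be found classically. Conversely, write an instance of a PromiseBQP problem into every label. This task is order-independent. $\square$

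For circuits that are already blind and use few registers, no complexity assumption is needed.

\textbf{Corollary 2.} \emph{In an acyclic model, let a blind circuit have $G$ gates with efficiently computable matrix elements, of which $T\ge1$ are fetches. Let it use at most $k$ index registers and $q$ ordinary qubits at a time, with discarding allowed. Its output can be sampled classically to distance $\epsilon$, with classical queries, in time ${\rm poly}(G,b,1/\epsilon)\,2^{O(q)}(T/\epsilon+1)^{O(k)}$.}

\emph{Proof.} Keep the discarded registers and apply the sampling stage above. Those registers then act only as controls, so they can be measured and stored classically. The remaining state vector has dimension at most $2^q(1+\max_i|S_i|)^k$ and can be updated directly. $\square$

The circuit of Ref.~\cite{RML} is of this kind, since its density matrix exponentiation uses only state preparation and partial swaps. It has constant $k$, and $q$ is logarithmic in the inverse accuracy and eigenvalue cutoff. Corollary 2 thus recovers a polynomial-time classical simulation of the SVM \cite{Ding,Chia}, gate by gate and without matrix analysis.

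\emph{Lower bounds.---}
We now prove Theorem 2. As in Refs.~\cite{BenDavid,Huang}, we hide a hard string at addresses that a quantum algorithm can find after shuffling. We use three known results.

First, for every $\delta>0$ and all large $L$, some partial Boolean function $F$ on $L$ bits needs $O_\delta(1)$ quantum queries and $\Omega_\delta(L^{1-\delta})$ randomized queries \cite{BS,SSW}. Second, Forrelation needs $O(1)$ quantum queries and ${\rm poly}(\log L)$ gates, but $\Omega(\sqrt L/\log L)$ randomized queries \cite{AAf}. Third, a component of known probability $a$ can be amplified to certainty in $O(a^{-1/2})$ steps \cite{BHMT}.

For (a), choose for each sort a source $\sigma_i$ attaining the first maximum in Eq.~(\ref{eq:w}). If no source enters the sort, let $\sigma_i$ be the uniform state, with no arguments. Recursively let $U_i$ consist of the pairs $(\bm u,a)$, where $\bm u$ is an argument tuple of $\sigma_i$ and $a\in\{1,\dots,m\}$. Then $n_i=m^{w_i}$. Label each index by this address, and set
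\begin{equation}
|\sigma_i(\bm u)_{(\bm u',a)}|^2=\frac1{2n_i}+\frac{\delta_{\bm u\bm u'}}{2m}.
\end{equation}
Make all other sources uniform.

A table attaining $W$ has $L=m^W$ cells. If it is an amplitude table, we may take it to be that of some $\sigma_i$. Store a string $z$ of length $L$ in this table, as the signs of the amplitudes or as one extra bit per word. Everything else is independent of $z$. The promise is that the input is a renaming of this data, with $z$ in the domain of $F$. The answer is $F(z)$, which the labels make well defined.

To find the index with address $(\bm u,a)$, first find the indices in $\bm u$ recursively. Then amplify the component of $\sigma_i(\bm u)$ with the required label. Its probability is known and at least $1/(2m)$. The recursion has constant size, so any bit of $z$ can be read, and the search undone, with $O(\sqrt m)$ calls. Signs acquired in the search cancel when it is undone. Thus $T=O_\delta(\sqrt m)$.

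Each classical query to this data can be simulated by at most one query to $z$. So $\Omega_\delta(m^{W(1-\delta)})$ queries are needed, and $\delta=\eta/2W$ proves (a). For the SVM oracles, the norms and the entries of the query vector can serve as the two labels.

For (b), take a simple cycle of $c$ sorts, with one source for each edge. These sources will ignore all arguments except the one on the cycle. Take a complete binary tree of depth $h\ge c$, and place its successive levels in successive sorts around the cycle. Label each node by its binary address. Add to each leaf label one bit of a Forrelation instance $z$ of length $2^h$.

Replicate the root until its copies form half of their sort. At each internal node, including each root copy, let the source be the equal superposition of the two children. Make all other source vectors uniform and give all other sorts one element. The promise again consists of all renamings.

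A root copy is found with $O(1)$ calls. Exact amplification moves from a node to a specified child with $O(1)$ calls. A coherent query to $z$ therefore costs $O(h)$ calls and ${\rm poly}(h)$ gates. A classical query again reveals at most one bit of $z$, so $\Omega(2^{h/2}/h)$ are needed. $\square$

Part (b) agrees with the exponential separations known for adjacency lists \cite{BenDavid} and sparse linear systems \cite{GL}, where access is cyclic. Adding to the SVM oracles a state over examples for each feature also closes a cycle.

\emph{Conclusion.---}
For order-independent tasks with black-box state preparation, QRAM can give a superpolynomial advantage over a quantum computer with classical sampling access exactly when the oracles form a cycle. Otherwise a sample of polynomial size replaces it, and Eq.~(\ref{eq:w}) gives the optimal exponent. With the oracles of the quantum SVM, an algorithm making $T$ calls needs only $O(T^2)$ training examples at constant error.

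The results have three limits. Order independence cannot be dropped, as Forrelation shows, so the Fourier post-processing mentioned in Ref.~\cite{RML} is not covered. Neither are algorithms that inspect the partial sums inside a particular QRAM data structure. Finally, the problems in Theorem 2 are built to be extremal, and particular learning tasks may have smaller gaps. We have not determined the optimal exponent for kernel tasks that are invariant under all rotations of feature space.

\section{Appendix A: Functions of a random permutation}

Let $\mathcal L_t$ have as orthonormal basis the partial matchings with $t$ pairs between $n$ names and $n$ indices. Map it to functions of a uniformly random permutation by
\begin{equation}
\Phi|D\rangle=\sqrt{n!/(n-t)!}\;\mathbf 1[\pi\supseteq D].
\end{equation}
Fix a matching $D$ with $t-1$ pairs. A \emph{line sum} of $f\in\mathcal L_t$ is $\sum_uf(D+(y,u))$ for a fixed unmatched $y$, or the same sum over $y$ for a fixed unmatched $u$. Let $\mathcal H_t\subseteq\mathcal L_t$ consist of the vectors whose line sums all vanish, with $\mathcal H_0=\mathcal L_0$.

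\textbf{Lemma 3.} \emph{For $t\le n/4$ the following hold.}

\emph{(a) $\Phi$ maps the orthogonal complement of $\mathcal H_t$ in $\mathcal L_t$ into $\Phi\mathcal L_{t-1}$.}

\emph{(b) The squared distance from $f\in\mathcal L_t$ to $\mathcal H_t$ is at most $2/n$ times the sum of the squared moduli of its line sums.}

\emph{(c) The spaces $\Phi\mathcal H_t$ are mutually orthogonal, and $\|f\|^2\le\|\Phi f\|^2\le e^{2t/n}\|f\|^2$ on $\mathcal H_t$.}

\emph{Proof.} The complement in (a) is spanned by the sums $\sum_u|D+(y,u)\rangle$ and $\sum_y|D+(y,u)\rangle$. Each is mapped to a multiple of $\Phi|D\rangle$.

For (b) and (c) we use standard facts about the symmetric group \cite{CST}. Let $\mathcal T$ be the space of functions on ordered $t$-tuples of distinct points. Under permutations of values and of positions,
\begin{equation}
\mathcal T=\bigoplus V_\lambda\otimes V_\mu .
\end{equation}
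By Pieri's rule, $\mu$ runs over partitions of $t$, and $\lambda$ is obtained from $\mu$ by adding $n-t$ boxes in distinct columns. The sum of all transpositions acts on an irreducible representation as the sum, over its boxes, of column number minus row number.

Let $d_\ell$ sum out coordinate $\ell$, and put $\Delta=\sum_\ell d_\ell^\dagger d_\ell$. This is $t$ plus the sum of the transpositions of a used value with an unused one. Let $\mathcal J$ be the set of columns of the added boxes, and $\mu'_j$ the height of column $j$ of $\mu$. Subtracting the used--used and unused--unused transpositions from the full sum shows that $\Delta$ has the eigenvalue
\begin{equation}
t-\binom{n-t}{2}+\sum_{j\in\mathcal J}(j-1-\mu'_j).
\end{equation}
This vanishes if $\mathcal J=\{1,\dots,n-t\}$, that is, if $\lambda=(n-t,\mu)$. Otherwise $\mathcal J$ omits a column $j\le t$ and contains one beyond $n-t$. The eigenvalue is then at least $n-2t+1\ge n/2$.

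Ordering the pairs of a matching identifies $f$ with a matrix $F\in\mathcal T\otimes\mathcal T$. It is invariant under simultaneous reordering, and $\|F\|^2=t!\,\|f\|^2$. The quadratic form of $\Delta\otimes I+I\otimes\Delta$ on $F$ equals $t!$ times the sum of the squared moduli of the line sums. The eigenvalue gap gives (b).

For $f\in\mathcal H_t$, Schur's lemma gives $F=\bigoplus_\mu F_\mu\otimes I_{V_\mu}$, with $F_\mu$ acting on $V_{(n-t,\mu)}$. Also
\begin{equation}
(\Phi f)(\pi)=\frac1{t!}\sqrt{\frac{n!}{(n-t)!}}\;\sum_{\bm u}F(\pi\bm u,\bm u).
\end{equation}
By Schur orthogonality, different shapes $\mu$, of any sizes, contribute orthogonal functions. The squared norm of the $\mu$ component is multiplied by
\begin{equation}
\binom nt\frac{\dim V_\mu}{\dim V_{(n-t,\mu)}}
=\prod_{j=1}^{t}\Big(1+\frac{\mu'_j}{n-t-j+1}\Big),
\end{equation}
using the hook length formula. Since $\sum_j\mu'_j=t$, this lies between $1$ and $e^{2t/n}$. $\square$

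\section{Appendix B: Proof of Lemma 1}

All degrees below are at most $Q+1\le(n-1)/4$. Write $\mathcal H=\bigoplus_{t\le Q}\mathcal H_t$, and fix a name $y$. Let $\mathcal K_t\subseteq\mathcal L_t$ be spanned by the vectors obtained by adjoining a pair $(y,u)$ to a vector of $\mathcal H_{t-1}$ for the remaining $n-1$ names and indices. Put $\mathcal K=\bigoplus_{1\le t\le Q+1}\mathcal K_t$, and $\mathcal K_0=0$.

Condition on $\pi(u)=y$ and apply Lemma 3 with $n-1$ points. The spaces $\Phi\mathcal K_t$ are mutually orthogonal, and $\Phi$ changes inner products on $\mathcal K_t$ by $O(t/n)$ times the product of the norms. Moreover, a vector of $\mathcal L_t$ that is supported on matchings containing $y$, and is orthogonal to $\mathcal K_t$, is mapped into $\bigoplus_{t'<t}\Phi\mathcal K_{t'}$.

Let $f\in\mathcal H_t$. Write $f=f^1+f^0$ according to whether $y$ is matched. The line sums of $f$ vanish, so $f^1\in\mathcal K_t$ and $C_yf^1=f^1$. The vector $f^+=C_yf^0$ has entries
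\begin{equation}
f^+(D+(y,u))=f(D)/\sqrt{n-t}.
\end{equation}
Since $\Phi C_y=\Phi$, there is a unique $k=\sum_{t'\le t+1}k_{t'}\in\mathcal K$ with $\Phi k=\Phi f$. We compare $k$ with $C_yf=f^1+f^+$, degree by degree.

\emph{Degree $t+1$.} The component $k_{t+1}$ is the projection of $f^+$ onto $\mathcal K_{t+1}$. For fixed $(y,u)$, each line sum of $f^+$ on the remaining points omits one term from a vanishing line sum of $f$. It therefore equals
\begin{equation*}
-\frac{f(D'+(y',u))}{\sqrt{n-t}}\quad\text{or}\quad-\frac{f(D'+(y,u'))}{\sqrt{n-t}} .
\end{equation*}
Summed over all lines and all $u$, the squared moduli total at most $(t+n)\|f\|^2/(n-t)$. Lemma 3(b) gives $\|k_{t+1}-f^+\|=O(n^{-1/2})\|f\|$.

\emph{Degree $t$.} Let $\kappa\in\mathcal K_t$, and let $\bar\kappa$ be its projection onto $\mathcal H_t$. By Lemma 3(a) and (c),
\begin{equation}
\langle\Phi\kappa|\Phi k_t\rangle=\langle\Phi\kappa|\Phi f\rangle=\langle\Phi\bar\kappa|\Phi f\rangle .
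\end{equation}
Up to $O(t/n)\|\kappa\|\|f\|$, the left side is $\langle\kappa|k_t\rangle$ and the right side is $\langle\bar\kappa|f\rangle=\langle\kappa|f^1\rangle$. Hence $\|k_t-f^1\|=O(t/n)\|f\|$.

\emph{Lower degrees.} These components vanish, since $\Phi f$ is orthogonal to $\Phi\mathcal L_{t'}$ for $t'<t$.

Define $B_y:\mathcal H\to\mathcal K$ by $\Phi B_yf=\Phi f$. The error $B_y-C_y$ maps degree $t$ only to degrees $t$ and $t+1$, and $t/n\le n^{-1/2}$. Its operator norm on $\mathcal H$ is therefore at most some $\zeta=O(n^{-1/2})$. This remains true after tensoring with the other registers of the circuit.

Now keep $\pi$ in a hidden register, initially the constant function $\Phi|\emptyset\rangle$. A call raises the degree by at most one. By Lemma 3, the joint state at any time is $\Phi f$ for a unique $f$ with hidden part in $\mathcal H$, and $\|f\|\le1$.

Suppose a call $P^{\rightarrow}$ with name $y$ takes $\Phi f$ to $\Phi g$. The lookup $L_y$ preserves the states with hidden part in $\mathcal K$, and on them $\Phi L_y=P^{\rightarrow}\Phi$. As $\Phi$ is injective there, $B_yg=L_yB_yf$. Therefore
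\begin{equation}
\|C_yL_yC_yf-g\|=\|L_yC_yf-C_yg\|\le\zeta(\|f\|+\|g\|).
\end{equation}
Different names give orthogonal blocks, so the controlled call has error at most $2\zeta$. The definitions of $\mathcal H$ and $\Phi$ treat names and indices alike, so the same bound holds for $P^{\leftarrow}$. All other gates commute with $\Phi$.

After $Q$ calls, the compressed state is within $2Q\zeta$ of the vector $f$ that represents the true state. By Lemma 3(c), $\Phi$ is within $O(Q/n)$ of an isometry on $\mathcal H$, and this isometry acts only on the hidden register. The output distributions therefore differ by $O(Q/\sqrt n)$. $\square$

\end{document}
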